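# How Much Does Nested FISTA Accelerate Alternating Minimization? Tight Bounds for Weakly Coupled Block-Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the worst-case speed-up obtained by nesting FISTA in alternating minimization. We consider non-convex and non-smooth problems of unrestricted dimension with a fixed number of convex blocks. The smooth part of each nested block has an $L$-Lipschitz gradient, the exactly minimized block is strongly convex, and the coupling constant is $\ell\le L/8$. Let $\kappa=L/\ell$, and count the inner steps needed to reach an $\varepsilon$-critical point for small $\varepsilon$. Compared with one step per block, the best predefined non-decreasing schedule of inner iterations gains a factor of order $\kappa^{1/4}$ when the outer iterates are tested, and $\kappa^{1/3}$ when all inner iterates are tested. The doubling schedule of the existing convergence theory loses this gain as $\varepsilon\to0$. In contrast, a periodic schedule that repeatedly halves the number of inner iterations gains a factor of order $\kappa^{1/2}$, and no predefined schedule gains more.

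**Keywords** Non-convex and non-smooth optimization · Alternating minimization · Nested algorithms · FISTA · Lower complexity bounds

**Mathematics Subject Classification** 90C26 · 90C30 · 90C60

## 1 Introduction

Alternating minimization replaces a problem in several blocks of variables by a sequence of problems in one block. These subproblems are usually solved approximately, so one must decide how much work to spend on each.

One option is a single proximal gradient step per block [2, 4], and another is several such steps [17]. Gur, Sabach and Shtern [8] introduced the nested alternating minimization (NAM) framework, which also admits accelerated inner methods. In [9] they study NAM with FISTA [3] on non-smooth strongly convex subproblems. Their analysis concerns global convergence, with a number of inner iterations that grows exponentially. Their experiments show an advantage for nested FISTA, but they give no complexity bound. We ask how large this advantage can be in the worst case, and which schedule of inner iterations attains it.

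There are two benchmarks. Let $\Delta$ be the initial objective gap. With one step per block, bounds of order $L\Delta/\varepsilon^2$ are available [5]. The same order is known for a restarted accelerated proximal gradient method on general non-convex problems [19]. For $\ell$-weakly convex problems, accelerated proximal point methods achieve the better order $\sqrt{L\ell}\,\Delta/\varepsilon^2$, see [11] and, up to a logarithm, [6]. A matching lower bound for linear-span methods appears in [18]. These faster methods regularize their subproblems and stop their inner loops by tests. NAM does neither. To our knowledge, no bound locating it between the two benchmarks was known.

The question is related to making gradients small in convex optimization. The computations in [16] indicate that the last and the best gradient of the fast gradient method have different worst-case orders. Optimal orders are obtained by changing the momentum, as in OGM-G [10] and FISTA-G [13], or by accumulating regularization over stages of decreasing length [12]. Here FISTA is left unchanged, and only the lengths of its runs can be chosen.

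### 1.1 Our Contribution

We work with block-convex problems that satisfy the global Lipschitz and strong convexity conditions of Assumption 1 below. Put $\kappa=L/\ell\ge8$ and $T=L\Delta/\varepsilon^2$, and suppose that $T$ exceeds a constant multiple of $\kappa$. The dimension is unrestricted, and schedules are predefined and common to all blocks. We prove matching upper and lower bounds on the number of inner steps:

| Schedule | Outer iterates tested | All inner iterates tested |
|---|---|---|
| One step per block | $T$ | $T$ |
| Constant length $n\le\sqrt\kappa$ | $(1/n+n^3/\kappa)\,T$ | $(1/n+n^2/\kappa)\,T$ |
| Best non-decreasing schedule | $T/\kappa^{1/4}$ | $T/\kappa^{1/3}$ |
| Best schedule | $T/\kappa^{1/2}$ | $T/\kappa^{1/2}$ |

- **Limits of non-decreasing schedules.** Nested FISTA does accelerate, but no non-decreasing schedule attains the square-root gain. The natural constant length $n\approx\sqrt\kappa$ gains only a constant factor. With the rule of [9], exponentially many steps in $T$ can be needed before an outer iterate is $\varepsilon$-critical.
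- **An optimal schedule.** Cycles of geometrically decreasing lengths give the order $\sqrt{L\ell}\,\Delta/\varepsilon^2$, with no logarithmic loss.

Both kinds of upper bounds follow from a monotonicity property of FISTA, Proposition 3.1(iii), which holds with equality on affine functions.

Section 2 describes the problem and the scheme. Section 3 contains the complexity bounds, and Section 4 constructs the worst-case examples. We conclude in Section 5. Two technical proofs are placed in the appendix.

## 2 The NAM Scheme with FISTA

As in [9], we consider

$$
\min_{z,u}\ F(z,u)\equiv G(z,u)+\sum_{i=1}^p g_i(z_i)+g_0(u),\qquad z=(z_1,\dots,z_p),\tag{P}
$$

over Euclidean spaces. Here $G$ is continuously differentiable, each $g_i$ is proper and lower semi-continuous, and $F$ is bounded from below. We write $g(z)=\sum_{i=1}^p g_i(z_i)$ and $a_+=\max\{a,0\}$.

**Assumption 1**

(a) For $1\le i\le p$, the functions $g_i$ and $z_i\mapsto G(z,u)$ are convex, and $\nabla_{z_i}G$ is $L$-Lipschitz in $z_i$.

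(b) For $1\le i\le p$, whenever $z_i=z_i'$,
$$\|\nabla_{z_i}G(z,u)-\nabla_{z_i}G(z',u')\|\le\ell\,\|(z,u)-(z',u')\|.$$

(c) For every $z$, the function $u\mapsto G(z,u)+g_0(u)$ is $\ell$-strongly convex. Its minimizer is denoted by $u(z)$.

The block $u$ may be absent. If it has modulus $\sigma$ and coupling constant $\gamma$, rescaling it makes both equal to $\gamma^2/\sigma$, which is why one constant serves in (b) and (c). An example is

$$
\tfrac12\|Az-b\|^2+\tau\|z\|_1-\ell\langle z,u\rangle+\tfrac\ell2\|u\|^2,\qquad \|u\|_\infty\le\tau/\ell .
$$

Eliminating $u$ gives least squares with the minimax concave penalty. Here $L=\|A\|^2$, and $\ell$ is the concavity of the penalty.

The FISTA parameters are

$$
t_0=1,\qquad t_{j+1}=\frac{1+\sqrt{1+4t_j^2}}2,\qquad \beta_0=0,\qquad \beta_{j+1}=\frac{t_j-1}{t_{j+1}}.
$$

A *schedule* is a predefined sequence $(n_k)_{k\ge0}$ of positive integers. It may depend on $L,\ell,\Delta$ and $\varepsilon$.

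**Algorithm 1** NAM with FISTA [9]

Choose $z^0\in\operatorname{dom}g$. For $k\ge0$:

1. Set $u^{k+1}=u(z^k)$.
2. For $i=1,\dots,p$, define $\varphi_i^k(x)=G(z_1^{k+1},\dots,z_{i-1}^{k+1},x,z_{i+1}^k,\dots,z_p^k,u^{k+1})$. Starting from $z_i^{k,0}=y_i^{k,0}=z_i^k$, compute for $j=1,\dots,n_k$
$$
z_i^{k,j}=\operatorname{prox}_{g_i/L}\Big(y_i^{k,j-1}-\tfrac1L\nabla\varphi_i^k(y_i^{k,j-1})\Big),\qquad
y_i^{k,j}=z_i^{k,j}+\beta_j\big(z_i^{k,j}-z_i^{k,j-1}\big),
$$
and set $z_i^{k+1}=z_i^{k,n_k}$.

We call outer iteration $k$ a *run*. Its *step* $(k,j)$ produces $z^{k,j}=(z_1^{k,j},\dots,z_p^{k,j})$ from the *query point* $y^{k,j-1}$, using one proximal gradient operation per block. The schedule in [9] is

$$
n_k=s+2^{\lfloor k/r\rfloor}-1,\tag{1}
$$

with fixed positive integers $s$ and $r$.

We measure criticality by

$$
\mathcal R(z)=\operatorname{dist}\big(0,\partial F(z,u(z))\big)=\operatorname{dist}\big(0,\nabla_zG(z,u(z))+\partial g(z)\big).
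$$

Fix $p$ and a schedule. Consider all instances, of all dimensions, that satisfy Assumption 1 and whose *gap* $F(z^0,u(z^0))-\inf F$ is at most $\Delta$. Let $N_{\rm out}$ be the supremum, over these instances, of the number of steps performed until an outer iterate satisfies $\mathcal R(z^k)\le\varepsilon$. Define $N_{\rm in}$ in the same way, but accept any $z^{k,j}$. Thus $N_{\rm in}\le N_{\rm out}$. The number of updates of $u$ is at most the number of steps, and we do not count them separately.

## 3 Complexity Analysis

Throughout,

$$
\kappa=L/\ell\ge8,\qquad T=L\Delta/\varepsilon^2\ge C_0\kappa,\tag{2}
$$

where $C_0\geq1$ is a sufficiently large absolute constant. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in lower bounds and depend only on $p$ in upper bounds. The symbol $\asymp$ denotes equality up to such constants.

Replacing $F$ by $(L/\varepsilon^2)F(\varepsilon\,\cdot/L)$ only rescales the iterates. In the propositions and proofs we therefore take

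$$
L=\varepsilon=1,\qquad \ell=1/\kappa,\qquad \Delta=T.
$$

### 3.1 Non-Decreasing Schedules

**Theorem 3.1** *Consider Algorithm 1 under Assumption 1 and (2).*

(i) *For the constant schedule $n_k=n$ with $1\le n\le\sqrt\kappa$,*
$$
N_{\rm out}\asymp\Big(\frac1n+\frac{n^3}\kappa\Big)T,\qquad N_{\rm in}\asymp\Big(\frac1n+\frac{n^2}\kappa\Big)T.
$$

(ii) *For every non-decreasing schedule,*
$$
N_{\rm out}\ge c\,T/\kappa^{1/4},\qquad N_{\rm in}\ge c\,T/\kappa^{1/3}.
$$

*The orders in* (ii) *are attained by $n=\lfloor\kappa^{1/4}\rfloor$ and $n=\lfloor\kappa^{1/3}\rfloor$, respectively.*

The proof uses three propositions. To state them, define

$$
b_0=1,\qquad b_j=1+\beta_jb_{j-1},\qquad B_n=\sum_{j=0}^{n-1}b_j.
$$

On an affine function, $n$ FISTA steps amount to one gradient step of size $B_n$. Lemma A.1 gives

$$
(j+2)/4\le b_j\le j+1,\qquad n^2/8\le B_n\le n^2.\tag{3}
$$

For a proper, lower semi-continuous and convex $\Psi$, a point $x\in\operatorname{dom}\Psi$ and $\lambda>0$, let

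$$
S_\lambda(\Psi;x)=\max_v\left\{\frac{\Psi(x)-\Psi(v)}\lambda-\frac{\|x-v\|^2}{2\lambda^2}\right\}\ge0.
$$

This is the difference between $\Psi$ and its Moreau envelope, divided by $\lambda$. It is a classical substitute for half the squared slope at scale $\lambda$, see [1, Chapter 3].

Substituting $v=x-\lambda\rho$ and using convexity shows that $S_\lambda$ is non-increasing in $\lambda$. It is also stable under perturbations. Suppose that $\Psi'$ is convex and is the sum of $\Psi$ and a $\gamma$-Lipschitz function. Then $S=S_\lambda(\Psi;x)$ and $S'=S_\lambda(\Psi';x)$ satisfy

$$
S'\le S+\gamma\sqrt{2S'},\qquad\text{and hence}\qquad \sqrt{2S'}\le\sqrt{2S}+2\gamma.\tag{4}
$$

Indeed, let $v$ be the maximizer for $S'$. Then $\rho=(x-v)/\lambda\in\partial\Psi'(v)$, so $S'\ge\|\rho\|^2/2$. Using the same $v$ for $S$ gives $S'\le S+\gamma\|\rho\|$.

The first proposition concerns a single run and is proved in Appendix A. Items (i) and (ii) follow from standard FISTA estimates. Item (iii) is the main tool.

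**Proposition 3.1** *Let $\Psi=\varphi+g$, where $\varphi$ is convex with a $1$-Lipschitz gradient and $g$ is proper, lower semi-continuous and convex. Let $x^j,y^j$ be generated by $n$ FISTA steps from $x^0\in\operatorname{dom}g$. Put $D=\Psi(x^0)-\Psi(x^n)$ and*

$$
w^j=y^{j-1}-x^j+\nabla\varphi(x^j)-\nabla\varphi(y^{j-1})\in\partial\Psi(x^j).
$$

(i) *$D\ge0$, and $\|x^j-x^0\|\le n\sqrt{2D}$ for $j\le n$.*

(ii) *$S_\lambda(\Psi;x^0)\le4D/n^2$ for $\lambda\ge n^2/4$.*

(iii) *If $\lambda\ge n^2/3$ and $S=S_{\lambda+B_n}(\Psi;x^0)$, then*
$$
S_\lambda(\Psi;x^n)+\frac1{\lambda+B_n}\sum_{j=1}^n\Big(\tfrac12\|w^j\|^2-S\Big)_+\le S.
$$

Define $\Psi^k(z)=\sum_i\varphi_i^k(z_i)+g(z)$. This function is separable, so the points $z^{k,j}$ are the FISTA iterates for $\Psi^k$ started at $z^k$. Let $D_k$ and $w^{k,j}$ be the corresponding quantities of Proposition 3.1. The effect of the coupling is bounded as follows (see Appendix B).

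**Proposition 3.2** *For every schedule:*

(i) *$\sum_kD_k\le T$.*

(ii) *$\Psi^{k+1}$ is the sum of $\Psi^k$ and a $\gamma_k$-Lipschitz function, where $\gamma_k=C\ell\big(n_k\sqrt{D_k}+n_{k+1}\sqrt{D_{k+1}}\big)$.*

(iii) *$\mathcal R(z^{k,j})\le\|w^{k,j}\|+C\ell n_k\sqrt{D_k}$ for $1\le j\le n_k$.*

For the lower bounds, we say that an instance *covers* step $(k,j)$ if $\mathcal R(z^{k,j})>1$, and covers the initial point if $\mathcal R(z^0)>1$. The next proposition is proved in Section 4.

**Proposition 3.3** *Fix a schedule. Each of the following can be covered by an instance with $p=1$ and $g_0=g_1=0$ that satisfies Assumption 1.*

(i) *The initial point and the first $M\ge0$ steps, with gap at most $4+4\sum j$, where the sum is over these steps $(k,j)$.*

(ii) *Any one step $(k,j)$ with $j\ge2$, with gap at most $C(1+\kappa/j^2)$.*

(iii) *Any one step $(k,j)$ with $k\ge1$ and $j<n_{k-1}$, with gap at most $C(1+\kappa/n_{k-1}^2)$.*

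(iv) *Any $\lfloor2\sqrt\kappa\rfloor$ consecutive steps that begin with the first step of a run, with gap at most $C\kappa$.*

*Proof of Theorem 3.1* We begin with the upper bounds in (i). Put

$$
S_k=S_{n^2+B_n}(\Psi^k;z^k)\le\frac{4D_k}{n^2},\qquad X_k=\sum_{j=1}^n\Big(\tfrac12\|w^{k,j}\|^2-S_k\Big)_+.
$$

Apply Proposition 3.1(iii) with $\lambda=n^2$. Together with monotonicity in $\lambda$, (4) and Proposition 3.2(ii), it gives

$$
S_{k+1}\le S_k-\frac{X_k}{2n^2}+\gamma_k\sqrt{2S_{k+1}}\le S_k-\frac{X_k}{2n^2}+C\ell(D_k+D_{k+1}).
$$

Given $K\ge1$, choose $k_0<K$ with $D_{k_0}\le T/K$. Summing from $k_0$ yields

$$
\sum_{k=K}^{2K-1}X_k\le\frac{8T}K+C\ell n^2T.\tag{5}
$$

By the definition of $X_k$,

$$
\|w^{k,n}\|^2\le2S_k+2X_k,\qquad \min_{1\le j\le n}\|w^{k,j}\|^2\le2S_k+2X_k/n.
$$

Take $a=1$ when outer iterates are tested and $a=n$ when all iterates are tested, and put $\theta=n^{-2}+\ell n^2/a$. Since $\ell^2n^2\le n^{-2}$, Proposition 3.2 and (5) show that some tested point in runs $K,\dots,2K-1$ satisfies

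$$
\mathcal R^2\le C\Big(\frac{\theta T}K+\frac T{aK^2}\Big).
$$

We have $\theta^2\ge4\ell/a$, $\theta\ge\ell$ and $\ell T\ge1$. Hence $T/a\le(\theta T)^2$ and $\theta T\ge1$. The right-hand side is therefore at most $1$ for some $K\le C\theta T$. The number of steps is at most $2Kn\le Cn\theta T$, which gives both upper bounds.

We turn to the lower bounds. Take several instances from Proposition 3.3 and add their objectives on disjoint variables, collecting all $z$-variables in one block and all $u$-variables in the other. The sum satisfies Assumption 1, and the algorithm acts on each summand separately. The gaps add, and so do the squared residuals. Thus the sum covers everything that any summand covers. For $p>1$, append blocks $\frac14z_i^2$ started at zero.

Suppose that, for every $M\geq0$, the initial point and all tested points among the first $M$ steps can be covered with total gap at most

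$$
C(qM+\kappa).\tag{6}
$$

Taking $M=\lfloor T/(2Cq)\rfloor$ and $C_0\ge2C$ shows that at least $T/(2Cq)$ steps are needed. It remains to find suitable values of $q$.

For a constant schedule, Proposition 3.3(i) gives (6) with $q=n$. This proves the terms $T/n$ and settles the case $n=1$. Now let $2\le n\le\sqrt\kappa$.

- For outer iterates, cover the initial point by Proposition 3.3(i) and the last step of each run by Proposition 3.3(ii). At most $M/n$ runs are completed, and each costs at most $C\kappa/n^2$. Thus $q=\kappa/n^3$.
- For inner iterates, cover the initial point and the first step by Proposition 3.3(i). The rest of the first run costs at most $C\sum_{j=2}^n\kappa/j^2\le C\kappa$. In later runs use Proposition 3.3(iii) for $j<n$ and Proposition 3.3(ii) for $j=n$. Thus $q=\kappa/n^2$.

This completes the proof of (i).

For (ii), fix a real $J\ge1$. Call a run short if its length is at most $J$, and long otherwise. As the schedule is non-decreasing, all short runs come first. Among the first $M$ steps, Proposition 3.3(i) covers the short runs and the first step of the first long run, as well as the initial point, with gap at most $4+4JM$.

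For outer iterates, at most $M/J$ long runs are completed, and the last step of each costs at most $C(1+\kappa/J^2)$. Hence (6) holds with $q=J+\kappa/J^3$. Take $J=\kappa^{1/4}$.

For inner iterates, the remaining steps of the first long run cost at most $C(M+\kappa)$ by Proposition 3.3(ii). Every step $(k,j)$ of a later run has $n_{k-1}>J$. It costs at most $C(1+\kappa/J^2)$, by Proposition 3.3(iii) if $j<n_{k-1}$ and by Proposition 3.3(ii) otherwise. Hence (6) holds with $q=J+\kappa/J^2$. Take $J=\kappa^{1/3}$. □

**Corollary 3.1** *Under the same assumptions, fix $\kappa$. Every fixed, non-decreasing and unbounded schedule satisfies $\liminf_{T\to\infty}N_{\rm in}/T\ge c$, with $c$ independent of $\kappa$. Moreover, rule (1) satisfies*

$$
N_{\rm out}\ge2^{\,cT/r-\kappa-2}.
$$

*Proof* Use the last construction with $J=\sqrt\kappa$. There are finitely many short runs, so the gap is at most $CM$ plus a quantity independent of $M$. This proves the first claim.

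Under (1), at most the first $r$ runs have length one, and $\sum_kn_k^{-2}\le4r/3$. By Proposition 3.3(i) and (ii), the points $z^0,\dots,z^K$ can be covered with gap $C(K+r\kappa)$. If $K=\lfloor T/C-r\kappa\rfloor$ is non-negative, then $N_{\rm out}\ge n_K\ge2^{K/r-1}$, which gives the claim. Otherwise the claim follows from $N_{\rm out}\ge1$. □

### 3.2 The Halving Schedule

Let $J$ be the largest power of two not exceeding $\sqrt\kappa$. The *halving schedule* repeats the cycle

$$
\underbrace{J,\dots,J}_{8},\ \underbrace{J/2,\dots,J/2}_{8},\ \dots,\ \underbrace{1,\dots,1}_{8}.\tag{7}
$$

A cycle contains fewer than $16J$ steps.

**Theorem 3.2** *Consider Algorithm 1 under Assumption 1 and (2). The halving schedule satisfies*

$$
N_{\rm out}\le C\,\frac T{\sqrt\kappa}=C\,\frac{\sqrt{L\ell}\,\Delta}{\varepsilon^2}.
$$

*Every schedule satisfies $N_{\rm in}\ge cT/\sqrt\kappa$.*

*Proof* Let runs $k_0,\dots,k_1$ form a cycle, and put $\bar D=\sum_{k=k_0}^{k_1}D_k$. For these runs define

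$$
\lambda_{k_1+1}=1,\qquad \lambda_k=\lambda_{k+1}+B_{n_k},\qquad S_k=S_{\lambda_k}(\Psi^k;z^k).
$$

A run of length $n_k=2^m$ is followed by eight runs of each smaller dyadic length. By (3),

$$
\lambda_{k+1}\ge1+\sum_{l=0}^{m-1}4^l\ge n_k^2/3.
$$

Proposition 3.1(iii) therefore gives $S_{\lambda_{k+1}}(\Psi^k;z^{k+1})\le S_k$. By (4), Proposition 3.1(ii) and Proposition 3.2(ii),

$$
\sqrt{2S_{k_1}}\le\sqrt{2S_{k_0}}+2\sum_{k=k_0}^{k_1-1}\gamma_k\le C\Big(\frac1J+\ell J\Big)\sqrt{\bar D}\le\frac{C\sqrt{\bar D}}J.
$$

In the last run, $n_{k_1}=1$ and $\lambda_{k_1}=2$, so Proposition 3.1(iii) also gives $\|w^{k_1,1}\|^2\le6S_{k_1}$. Proposition 3.2(iii) now yields

$$
\mathcal R(z^{k_1+1})^2\le C\bar D/J^2.
$$

The values of $\bar D$ over all cycles sum to at most $T$. Hence $1+CT/J^2$ cycles suffice. Since $T\ge\kappa\ge J^2>\kappa/4$, the upper bound follows.

For the lower bound, let $m=\lfloor\sqrt\kappa\rfloor$ and consider the first $M$ steps. Each step $(k,j)$ with $j>m$ is covered with gap $C$ by Proposition 3.3(ii). Divide the $M$ steps into $\lceil M/m\rceil$ consecutive batches of at most $m$ steps. In each batch take the first step with $j\le m$, if there is one. This step and the rest of the batch lie within $2m$ steps of the beginning of its run, so Proposition 3.3(iv) covers them with gap $C\kappa$. After covering the initial point, we obtain (6) with $q=\sqrt\kappa$. □

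**Remark 3.1** For a single convex block without $u$, we can take $\gamma_k=0$, and $J$ may be any power of two. In the original units, the proof shows that one cycle (7) produces a point $x$ with

$$
\operatorname{dist}(0,\partial\Psi(x))^2\le24L\,\big(\Psi(x^0)-\inf\Psi\big)/J^2.
$$

Thus restarts alone give FISTA the order of OGM-G [10] and FISTA-G [13], though with a worse constant.

## 4 Worst-Case Examples

We now prove Proposition 3.3. A variable leaves a local maximum of the reduced objective slowly, gains speed during a run, and meets a steep convex term at a prescribed step. To cover an early step of a run, when there is little momentum, we use the speed gained in the preceding run.

### 4.1 Building Blocks

The *force* on a scalar coordinate in a step is minus the corresponding partial derivative at the query point. Within a run, a coordinate subject to forces $f_j$ satisfies

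$$
x^{j+1}=y^j+f_j,\qquad x^{j+1}-x^j=\beta_j(x^j-x^{j-1})+f_j.
$$

Since $0\le\beta_j<1$, this has three consequences.

- **(F1)** Under non-negative forces, the query points and iterates, listed in order of occurrence, are non-decreasing.
- **(F2)** Under a constant force $f$ from the start of a run, $x^j=x^0+B_jf$. For $f\geq0$ and $j\ge2$, the query point of step $j$ exceeds the preceding one by $b_{j-1}f\ge jf/4$.
- **(F3)** Starting at rest, $j$ steps with forces in $[0,\alpha]$ move the coordinate by at most $\alpha j^2$.

**The driver.** For $0<\nu\le\ell$ and $R>0$, define on $\mathbb R\times\mathbb R$

$$
W(x,u)=\frac\ell2u^2-\sqrt{\ell\nu}\,xu+\nu(|x|-R)_+^2.
$$

This function satisfies Assumption 1, and its curvature in $x$ is at most $2\nu\le1/4$. Moreover,

$$
\min_uW(x,u)=-\frac\nu2x^2+\nu(|x|-R)_+^2\ge-\nu R^2.
$$

Hence the gap is at most $\nu R^2$ when $x^0\in(0,R]$. As long as the points stay in $(0,R]$, the force in run $k$ is $\nu x^k$, and

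$$
x^{k,j}=(1+\nu B_j)x^k,\qquad \mathcal R(x^{k,j})=\nu x^{k,j}.\tag{8}
$$

By choosing $x^0$, we can give $x^k$ any prescribed value in $(0,R]$ at any one prescribed $k$.

**The probe.** The next lemma turns speed into a large residual without increasing the gap.

**Lemma 4.1** *Consider a smooth instance with $p=1$ and a step $(k,j)$ with $j\ge2$. Suppose that a coordinate $\xi$ of $z$ has a non-negative force in this step, and that its value at the query point exceeds its values at all earlier query points by at least $16$. Then one can add a coordinate and a convex term of curvature at most $1/4$ so that the step is covered and the gap does not increase.*

*Proof* Let $\bar\xi+16$ be the value of $\xi$ at the query point. Add a coordinate $\tau$, started at zero, and the term $\frac1{16}(\xi+\tau-\bar\xi)_+^2$. This term is non-negative and vanishes, with its gradient, at all earlier query points, including the initial point. So the earlier steps are unchanged and the gap does not increase.

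In step $(k,j)$ the term adds the force $-2$ to both $\xi$ and $\tau$. After the step, $\xi+\tau-\bar\xi\ge12$. The partial derivative in $\tau$ is then at least $3/2$. □

### 4.2 Proof of Proposition 3.3

(i) We use a Huber-type function, as is common in worst-case analysis [7]. Start a scalar $x$ at zero, and take the convex function with derivative

$$
-\min\{2,(R+4-x)_+/2\}.
$$

Its curvature is at most $1/2$ and its gap is $2R+4$. On $(-\infty,R]$ its derivative is $-2$, so step $(k,j)$ moves $x$ by $2b_{j-1}\le2j$. Choose $R=2\sum j$.

(ii) Take a driver with

$$
\nu=\min\{\ell,j^{-2}\},\qquad \nu x^k=64/j,\qquad R=2x^k.
$$

By (8), it stays in $(0,R]$ through step $(k,j)$. By (F1) and (F2), Lemma 4.1 applies to $x$. The gap is at most $\nu R^2=4\cdot64^2/(\nu j^2)\le C(1+\kappa/j^2)$.

(iii) Write $n=n_{k-1}$. Take a driver with

$$
\nu=\min\{\ell,n^{-2}\},\qquad \nu x^{k-1}=2^{13}/n,\qquad R=4x^{k-1}.
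$$

Let $\bar x>0$ be its query point $y^{k-1,n-j-1}$. Add a coordinate $\xi$, started at zero, and the convex term $h(x-\xi-\bar x)$, where

$$
h(0)=0,\qquad h'(t)=\min\{\alpha,t_+/8\},\qquad \alpha=64/j.
$$

This term is non-negative, vanishes at the initial point, and has curvature at most $1/4$. We compute the motion without the term $\nu(|x|-R)_+^2$, and then check that this term is inactive.

The new term exerts a force in $[0,\alpha]$ on $\xi$ and the opposite force on $x$. By the choice of $\bar x$, these forces vanish before the last $j$ steps of run $k-1$. Applying (F1) and (F3) to runs $k-1$ and $k$ gives

$$
0\le\xi\le2\alpha j^2=128j\tag{9}
$$

at all query points and iterates through step $(k,j)$.

The new forces cancel in $x+\xi$. This sum therefore follows the unperturbed driver during run $k-1$, and by (3),

$$
x^k+\xi^k-\bar x\ge\frac{2^{13}}n\sum_{l=n-j}^{n-1}b_l\ge\frac{2^{13}}n\cdot\frac{jn}8=1024j.\tag{10}
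$$

In particular $x^k>0$. In run $k$ the sum $x+\xi$ has the positive force $\nu x^k$, so it does not decrease. By (9) and (10),

$$
x-\xi-\bar x\ge768j\ge8\alpha
$$

at all query points and iterates of run $k$ through step $j$. Hence $h'=\alpha$ at these points.

Through step $(k,j)$ we have $x\le x+\xi\le(1+\nu n^2)^2x^{k-1}\le R$. Also $x>0$, because from run $k-1$ onward $x+\xi\ge x^{k-1}\ge2^{13}n>128j$. So the omitted term is indeed inactive.

If $j=1$, the partial derivative in $\xi$ after step $(k,1)$ is $-64$, and the step is covered. If $j\ge2$, then (F1), (F2) and $\alpha j/4=16$ show that Lemma 4.1 applies to $\xi$. The total curvature is at most $3/4$, and the gap is at most $\nu R^2\le C(1+\kappa/n^2)$.

(iv) Suppose that the steps begin with run $k$. Take a driver with $\nu=\ell$, $x^k=2\kappa$ and $R=e^4x^k$. Let $m_1,m_2,\dots$ be the numbers of these steps in the successive runs. By (3) and (8), the driver grows by a factor of at most

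$$
\prod_l(1+\ell m_l^2)\le\exp\Big(\ell\big(\textstyle\sum_lm_l\big)^2\Big)\le e^4.
$$

It stays in $[2\kappa,R]$, so $\mathcal R\ge2$ after each of these steps. The gap is at most $4e^8\kappa$. □

**Remark 4.1**

(i) The lower bounds also hold for strongly convex subproblems, as assumed in [9], with a modulus that depends on the instance. Each example has curvature at most $3/4$ in $z$, and covering consists of finitely many strict inequalities. Adding $\frac\sigma2\|z\|^2$ with sufficiently small $\sigma>0$ preserves these inequalities and Assumption 1, and increases the gap by at most $1$. The resulting objective is coercive and semi-algebraic, with a Lipschitz gradient.

(ii) Momentum is needed for any gain. If FISTA is replaced by the proximal gradient method, the example for Proposition 3.3(i) covers $M$ steps with gap $4M+4$. Every schedule then needs at least $cT$ steps.

## 5 Conclusion

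Under Assumption 1 and for small $\varepsilon$, the best non-decreasing schedule speeds up NAM with FISTA by a factor of order $\kappa^{1/4}$ or $\kappa^{1/3}$, depending on which iterates are tested. The halving schedule achieves $\kappa^{1/2}$, which is optimal among predefined schedules. These results concern the criticality residual, with step-size $1/L$, and the optimal schedules use the value of $\kappa$. The dimension of the examples grows with $T$. We have not determined the complexity in fixed dimension or for run lengths chosen adaptively from the iterates.

## Appendix

### A FISTA Results

**Lemma A.1** *For $j\ge0$,*

$$
1+\frac j2\le t_j\le1+\frac{5j}8,\qquad \frac{t_j}2\le b_j\le\frac{t_j+1}2.
$$

*For $j\ge1$, $1-\beta_j\ge3/(2t_j)$. In particular, (3) holds.*

*Proof* From $t_{j+1}=\frac12+\sqrt{t_j^2+1/4}$ and $t_j\ge1$ we get $\frac12\le t_{j+1}-t_j\le\frac58$. This gives the bounds on $t_j$ and on $1-\beta_j=(t_j-t_{j-1}+1)/t_j$. The bounds on $b_j$ hold for $j=0$. Using $t_{j-1}^2=t_j^2-t_j$, they follow by induction:

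$$
b_j\le1+\frac{t_{j-1}^2-1}{2t_j}\le\frac{t_j+1}2,\qquad b_j\ge1+\frac{t_{j-1}^2-t_{j-1}}{2t_j}\ge\frac{t_j}2.\qquad\square
$$

The next lemma is the usual proximal gradient inequality with one additional term retained.

**Lemma A.2** *In the setting of Proposition 3.1, for every $x$ and $0\le j<n$,*

$$
\Psi(x)+\tfrac12\|x-y^j\|^2\ge\Psi(x^{j+1})+\tfrac12\|x-x^{j+1}\|^2+\tfrac12\|w^{j+1}\|^2.\tag{11}
$$

*Proof* Write $y=y^j$, $x^+=x^{j+1}$, $q=y-x^+$ and $d=\nabla\varphi(x^+)-\nabla\varphi(y)$, so that $w^{j+1}=q+d$. Since $q-\nabla\varphi(y)\in\partial g(x^+)$, convexity gives

$$
\Psi(x)\ge\varphi(y)+g(x^+)-\langle\nabla\varphi(y),q\rangle+\langle q,x-x^+\rangle.
$$

A convex function with a $1$-Lipschitz gradient satisfies [14, Theorem 2.1.5]

$$
\varphi(y)\ge\varphi(x^+)+\langle\nabla\varphi(x^+),q\rangle+\tfrac12\|d\|^2.
$$

Combining these gives

$$
\Psi(x)\ge\Psi(x^+)+\tfrac12\|q+d\|^2-\tfrac12\|q\|^2+\langle q,x-x^+\rangle,
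$$

which is (11). □

*Proof of Proposition 3.1* (i) Sum (11) with $x=x^j$ over $0\le j<n$. Since $1-\beta_j^2\ge1/n$ for $j<n$, we obtain

$$
D\ge\frac1{2n}\sum_{j=1}^n\|x^j-x^{j-1}\|^2.
$$

The Cauchy–Schwarz inequality gives the claim.

(ii) We recall the argument of [3], with an arbitrary $v\in\operatorname{dom}\Psi$. Put $t_{-1}=0$, $\zeta^0=x^0$ and $\zeta^{j+1}=x^j+t_j(x^{j+1}-x^j)$. Apply (11) at $x=(1-1/t_j)x^j+v/t_j$, use convexity, and multiply by $t_j^2$. This shows that

$$
t_{j-1}^2\big(\Psi(x^j)-\Psi(v)\big)+\tfrac12\|\zeta^j-v\|^2
$$

is non-increasing in $j$. As $t_{n-1}\ge n/2$, we get $\Psi(x^n)\le\Psi(v)+2\|x^0-v\|^2/n^2$ for every $v$. Equivalently, $S_{n^2/4}(\Psi;x^0)\le4D/n^2$. Monotonicity in $\lambda$ gives the claim.

(iii) Fix $v\in\operatorname{dom}\Psi$. For $0\le j\le n$ define

$$
\lambda_j=\lambda+B_n-B_j,\qquad \rho_j=\frac{x^j-v}{\lambda_j},\qquad V_j=\frac{\Psi(x^j)-\Psi(v)}{\lambda_j}-\tfrac12\|\rho_j\|^2.
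$$

Put $E_0=0$ and $E_j=\frac{\lambda_j}2\|\rho_j-\rho_{j-1}\|^2$ for $j\ge1$. Potentials weighted by the remaining time occur in the analysis of OGM-G and FISTA-G [13, 15], where the momentum is designed for that purpose. Here we must check that the ordinary FISTA momentum is small enough. We claim that

$$
\beta_j\lambda_{j-1}\le\lambda_{j+1}+1\qquad(1\le j<n).\tag{12}
$$

Indeed, $t_{j-1}\le5n/8$, so

$$
\lambda_{j+1}\ge n^2/3\ge\tfrac23t_{j-1}^2=\tfrac23t_j(t_j-1).
$$

Lemma A.1 gives $(1-\beta_j)\lambda_{j+1}\ge t_j-1$. Since $\lambda_{j-1}=\lambda_{j+1}+b_j+b_{j-1}$ and $\beta_jb_{j-1}=b_j-1$,

$$
\beta_j\lambda_{j-1}\le\beta_j\lambda_{j+1}+2b_j-1\le\beta_j\lambda_{j+1}+t_j\le\lambda_{j+1}+1.
$$

This proves (12).

Fix $0\le j<n$, and put $\mu=\lambda_{j+1}+1\le\lambda_j$ and $x=v+\mu\rho_j$. The point $x$ lies on the segment $[v,x^j]$, so

$$
\Psi(x)-\Psi(v)\le\frac\mu{\lambda_j}\big(\Psi(x^j)-\Psi(v)\big).\tag{13}
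$$

If $j=0$, then $x=y^0$. If $j\ge1$, then $x=x^j-\beta_jb_{j-1}\rho_j$, and therefore

$$
y^j-x=\beta_j\big(\lambda_j\rho_j-\lambda_{j-1}\rho_{j-1}+b_{j-1}\rho_j\big)=\beta_j\lambda_{j-1}(\rho_j-\rho_{j-1}).
$$

Using (12) and $\mu\le\lambda_j$, we have in both cases

$$
\tfrac12\|x-y^j\|^2\le\mu E_j.\tag{14}
$$

Next, $x-x^{j+1}=\mu\rho_j-\lambda_{j+1}\rho_{j+1}$ and $\mu-\lambda_{j+1}=1$. Expanding the square gives

$$
\tfrac12\|x-x^{j+1}\|^2=\frac\mu2\|\rho_j\|^2-\frac{\lambda_{j+1}}2\|\rho_{j+1}\|^2+\mu E_{j+1}.\tag{15}
$$

Substituting (13)–(15) into (11) yields

$$
\mu(V_j+E_j)\ge\lambda_{j+1}V_{j+1}+\mu E_{j+1}+\tfrac12\|w^{j+1}\|^2,
$$

that is,

$$
V_{j+1}+E_{j+1}+\frac{\frac12\|w^{j+1}\|^2-V_{j+1}}{\lambda_{j+1}+1}\le V_j+E_j.\tag{16}
$$

The numerator in (16) is non-negative, because $w^{j+1}\in\partial\Psi(x^{j+1})$ implies

$$
V_{j+1}\le\langle w^{j+1},\rho_{j+1}\rangle-\tfrac12\|\rho_{j+1}\|^2\le\tfrac12\|w^{j+1}\|^2.
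$$

Consequently $V_j\le V_0\le S$ for all $j$. The numerator in (16) is thus at least $(\frac12\|w^{j+1}\|^2-S)_+$, and the denominator is at most $\lambda+B_n$. Summing (16) gives

$$
V_n+\frac1{\lambda+B_n}\sum_{j=1}^n\Big(\tfrac12\|w^j\|^2-S\Big)_+\le S.
$$

Only $V_n$ depends on $v$, and its maximum over $v$ is $S_\lambda(\Psi;x^n)$. □

### B Proof of Proposition 3.2

(i) Telescoping over the blocks gives $D_k=F(z^k,u^{k+1})-F(z^{k+1},u^{k+1})$. The updates of $u$ do not increase $F$, so $\sum_kD_k\le T$.

For the other items we need a bound on $u(\cdot)$. Let $u=u(z)$ and $u'=u(z')$. Add the two strong convexity inequalities at these minimizers, and then integrate Assumption 1(b) along $[z,z']$. This gives

$$
\ell\|u-u'\|^2\le G(z,u')-G(z,u)+G(z',u)-G(z',u')\le\sqrt p\,\ell\,\|z-z'\|\,\|u-u'\|.
$$

Hence $u(\cdot)$ is $\sqrt p$-Lipschitz. Put $\delta_k=n_k\sqrt{2D_k}$. By Proposition 3.1(i), $\|z^{k,j}-z^k\|\le\delta_k$ for $j\le n_k$.

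(ii) The frozen arguments of $G$ in $\varphi_i^k$ and $\varphi_i^{k+1}$ are at distance at most $\delta_{k+1}+(1+\sqrt p)\delta_k$. By Assumption 1(b), the gradient of $\sum_i(\varphi_i^{k+1}-\varphi_i^k)(z_i)$ is everywhere bounded by $C\ell(\delta_k+\delta_{k+1})$.

(iii) Let $x=z^{k,j}$. The vector with blocks

$$
w_i^{k,j}-\nabla\varphi_i^k(x_i)+\nabla_{z_i}G(x,u(x))
$$

belongs to $\nabla_zG(x,u(x))+\partial g(x)$. The frozen arguments in $\varphi_i^k$ are within $(2+\sqrt p)\delta_k$ of the corresponding blocks of $(x,u(x))$. By Assumption 1(b), this vector differs from $w^{k,j}$ by at most $C\ell\delta_k$. □
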